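# An impossibility theorem for strong convergence of constant-parameter methods for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all methods for the split feasibility problem that store finitely many vectors and update them by a fixed formula built from $P_C$, $P_Q$, $A$, $A^*$ and linear combinations with constant real coefficients. Suppose that, for every consistent problem and every initial state, all projections computed by such a method converge in norm to one solution $x^*$, or to $Ax^*$. We prove that on some problem the stored vectors are not relatively compact, and so do not converge in norm. If one of the two projections is evaluated only once per iteration, they are even unbounded on some problem. No nonexpansiveness or sign condition is assumed.

For $A=I$ we also classify the methods that use each projection once, converge in finite dimensions and have square-summable steps. Such a method converges strongly if and only if it finds the solution nearest to a point determined by its initial state. This is equivalent to an explicit condition on its coefficients.

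**MSC:** 47J25; 90C25; 65K10

**Keywords:** split feasibility problem; strong convergence; splitting methods; best approximation

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

We write $\Omega$ for its solution set and consider only consistent problems, that is, $\Omega\ne\emptyset$. We normalize $\|A\|\le1$.

The basic method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_CU_\gamma x_n,\qquad U_\gamma=I-\gamma A^*(I-P_Q)A,\quad 0<\gamma<2. \tag{1.2}$$

It converges weakly. For $A=I$ and $\gamma=1$ it is the method of alternating projections, which need not converge in norm by the example of Hundal [3]. Xu [4] obtained norm convergence by adding an anchor $u$:

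$$x_{n+1}=t_nu+(1-t_n)P_CU_\gamma x_n. \tag{1.3}$$

Extending work of Dang and Gao [5], Tang and Liu [6] studied

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(t_nu+(1-t_n)U_{\gamma_n}x_n\big) \tag{1.4}$$

and a variant with the anchor outside $P_C$. They proved $x_n\to P_\Omega u$ under the following conditions:

- $\alpha_n$ and $\gamma_n$ stay in compact subsets of $(0,1)$ and $(0,2)$, respectively, and $\gamma_{n+1}-\gamma_n\to0$;
- $t_n\to0$ and $\sum t_n=\infty$.

A later result of this type is [7].

These theorems share two features. No constant sequence satisfies the conditions on $t_n$, and the limit is a best approximation even if only some solution is wanted. It is natural to ask whether these features are forced. Could a better arrangement of the same operations, with more memory, more projections, inertia or dual variables, give a norm convergent iteration with constant parameters?

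Negative answers are known for individual algorithms. Besides [3], there are the results of Güler [8] on the proximal point algorithm, of Bauschke, Matoušková and Reich [9] on averaged projections, and of Bùi and Combettes [10] on the Douglas–Rachford algorithm. Bauschke and Tung [11] treat Cesàro means of alternating projections. They also report a counterexample of Quan and Patrinos for the Douglas–Rachford algorithm on feasibility problems.

On the other hand, Dykstra's algorithm [12] has constant coefficients, and its projections converge in norm. The same holds for its analogue for (1.1), the dual forward–backward method (see [13] and Proposition 3.1):

$$x_n=P_C(u-A^*y_n),\qquad y_{n+1}=(I-P_Q)(y_n+Ax_n). \tag{1.5}$$

Here, however, the auxiliary sequence $\{y_n\}$ may diverge.

In this paper we treat all constant-parameter methods with finite memory at once. Strong convergence means that, from every initial state, all computed projections converge in norm to one solution or its image under $A$. We prove the following.

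- Every strongly convergent method has, on some problem, a sequence of states that is not relatively compact (Theorem 1).
- If $P_C$ or $P_Q$ is used only once per iteration, the states are unbounded on some problem (Theorem 2).
- Let $A=I$. Among methods that use each projection once, converge in finite dimensions and have square-summable steps, strong convergence is equivalent to best approximation (Theorem 3).

Our description of algorithms follows Lessard, Recht and Packard [14], Ryu [15], and Malitsky and Tam [16]. The idea of moving a vector through infinitely many dimensions by small turns, with little loss of length, comes from Genel and Lindenstrauss [17], Baillon [18] and Hundal [3]. The difficulty here is that the algorithm is unknown, so its orbits cannot be computed and no Fejér inequality is available. We derive the necessary estimates from the assumed convergence itself.

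## 2 Preliminaries

We write $N_C(x)$ for the normal cone of $C$ at $x$, so that $w-P_Cw\in N_C(P_Cw)$. Real matrices act on tuples of vectors by forming linear combinations. For $v\in\mathbb R^m$ and a vector $x$, put $vx=(v_1x,\dots,v_mx)$. The column of ones is denoted by $\mathbf 1$.

**Definition 2.1** A *stationary method* has a state $z_n$ consisting of $m$ vectors, each in $H_1$ or $H_2$. It computes $z_{n+1}$ from $z_n$ by a finite program. Each instruction either forms a linear combination of available vectors with given real coefficients, or applies $A$, $A^*$, $P_C$ or $P_Q$ to an available vector. The program contains both projections and is the same for all $n$ and all problems. The computation from a given initial state $z_0$ is called a *run*.

**Definition 2.2** A run *converges strongly* if there is $x^*\in\Omega$, called its limit, such that the output of each instruction $P_C$ tends to $x^*$ in norm and the output of each instruction $P_Q$ tends to $Ax^*$ in norm. A method *converges strongly* on a problem if all its runs do.

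Except in Lemma 2.3 and Proposition 3.1, we only need problems with $H_1=H_2=H$ and $A=I$. We call a method *strongly convergent for $A=I$* if it converges strongly on all consistent problems of this kind. Any method that converges strongly on all consistent problems (1.1) has this property.

Let $A=I$, and suppose that the program contains $k$ projections, onto $S_1,\dots,S_k\in\{C,Q\}$. In iteration $n$, denote the argument of the $i$th projection by $w_n^i$, its output by $p_n^i$, and its *normal* by $g_n^i=w_n^i-p_n^i$. Every computed vector is a linear combination of the state vectors and earlier normals. Hence

$$w_n=Wz_n+Dg_n,\qquad p_n^i=P_{S_i}w_n^i,\qquad z_{n+1}=Mz_n+Bg_n, \tag{2.1}$$

where $W,D,M,B$ are real matrices and $D$ is strictly lower triangular. In particular, $g_n$ is a Lipschitz function of $z_n$. Put $I_Q=\{i:S_i=Q\}$. The vectors $g_n^i$ with $i\in I_Q$ are called the *$Q$-normals*.

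**Lemma 2.1** *Suppose that the method converges on the problem $C=Q=H=\mathbb R$. Then there is a row vector $\ell$ such that $WM^n\to\mathbf 1\ell$ geometrically. Put*

$$\beta=\ell B,\qquad G_0=D-I,\qquad G_j=WM^{j-1}B\quad(j\ge1).$$

*Then $G_j\to\mathbf 1\beta$ geometrically, and every run satisfies*

$$p_n=WM^nz_0+\sum_{j=0}^nG_jg_{n-j},\qquad \ell z_{n+1}=\ell z_n+\beta g_n. \tag{2.2}$$

*Proof* On the stated problem $g_n=0$, so $WM^nz_0$ tends to a multiple of $\mathbf 1$ for every $z_0$. This defines $\ell$, and $\ell M=\ell$. The entries of $WM^n$ satisfy a linear recurrence with constant coefficients, and a convergent sequence of this kind converges geometrically. Now (2.2) follows from (2.1). ∎

**Remark 2.1** Suppose that some $v\in\mathbb R^m$ satisfies

$$Mv=v,\qquad Wv=\mathbf 1. \tag{2.3}$$

Then replacing $(C,Q,z_0)$ by $(C-q,Q-q,z_0-vq)$ translates all $w_n^i$ and $p_n^i$ by $-q$ and preserves the normals.

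We can always arrange (2.3) by adding a constant vector $a$ to the state and replacing $Wz_n$ by $Wz_n+\mathbf 1a$. A run of the enlarged method is a translate of a run of the original method on $(C-a,Q-a)$, with the same normals. Thus the enlargement preserves strong convergence for $A=I$.

The next lemma shows that convergence on all problems implies a uniform stability estimate. For a run and a point $x$, define

$$\Delta_T(x)=\max\big\{\|p_n^i-x\|+\|g_n^i\| : i\in I_Q,\ T\le n<T+m\big\}.$$

**Lemma 2.2** *Let a stationary method be strongly convergent for $A=I$ and satisfy (2.3). There is $K\ge1$, depending only on the method, such that whenever $C$ is a closed linear subspace, every run satisfies*

$$\|p_n^i-x\|\le K\big(\operatorname{dist}(x,\Omega)+\Delta_T(x)\big)\qquad(x\in H,\ i\in I_Q,\ n\ge T). \tag{2.4}$$

*Proof* We first show that there is $K_0$ such that $\|p_n^i\|\le K_0\|z_0\|$ on every problem with $0\in\Omega$. If $z_0=0$, the run is identically zero. If no $K_0$ exists, then by scaling we find problems $(C_r,Q_r)$ with $0\in C_r\cap Q_r$, and initial states of norm $2^{-r}$, whose runs contain a projection of norm at least $r$. Take the product sets in the Hilbert direct sum of the underlying spaces. The projections onto them act componentwise, and so does (2.1). The resulting run has unbounded projections, a contradiction.

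By stationarity, the triangle inequality and Remark 2.1, it suffices to prove (2.4) for $T=0$ and $x=0\in\Omega$. Split each vector into its components in $C$ and $C^\perp$, indexed by $r=1,2$. Since $P_C$ is the identity on the first component and zero on the second, the instructions $P_C$ can be absorbed into the linear combinations. Thus the $r$th component of $(w_n^i)_{i\in I_Q}$ equals $W_rM_r^nz_0^{(r)}$ plus fixed linear combinations of the $r$th components of earlier $Q$-normals. The real matrices $W_r,M_r$ depend only on the method. Consequently

$$\|W_rM_r^nz_0^{(r)}\|\le c\,\Delta_0(0)\qquad(0\le n<m),$$

where $c$ depends only on the method.

Let $Z_r\subset\mathbb R^m$ be the common kernel of the matrices $W_rM_r^n$, $n<m$, and let $\Pi_r$ be the orthogonal projection onto $Z_r^\perp$. By the Cayley–Hamilton theorem, $W_rM_r^n\Pi_r=W_rM_r^n$ for all $n$. Hence replacing $z_0$ by $\Pi_1z_0^{(1)}+\Pi_2z_0^{(2)}$ changes no $p_n^i$ with $i\in I_Q$. The rows of $\Pi_r$ are linear combinations of the rows of $W_rM_r^n$, $n<m$. So the new initial state has norm at most a fixed multiple of $\Delta_0(0)$, and the first paragraph gives (2.4). ∎

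The last lemma is an abstract form of the argument of Boyle and Dykstra [12]. Here $A$ is arbitrary.

**Lemma 2.3** *Let $c_n\in C$, $d_n\in Q$, $\mu_n\in N_C(c_n)$, $\nu_n\in N_Q(d_n)$ and $x_n=u-\mu_n-A^*\nu_n$. If the sequences $\mu_{n+1}-\mu_n$, $\nu_{n+1}-\nu_n$, $c_n-x_n$ and $d_n-Ax_n$ are square summable, then $x_n\to P_\Omega u$ in norm.*

*Proof* Put $q=P_\Omega u$ and

$$E_n=\tfrac12\|x_n-q\|^2+\langle\mu_n,c_n-q\rangle+\langle\nu_n,d_n-Aq\rangle.$$

All three terms are nonnegative. From $\langle\mu_n,c_{n+1}-c_n\rangle\le0$ and $\langle\nu_n,d_{n+1}-d_n\rangle\le0$ we obtain

$$
\begin{aligned}
E_{n+1}-E_n\le{}&-\tfrac12\|x_{n+1}-x_n\|^2+\langle\mu_{n+1}-\mu_n,c_{n+1}-x_{n+1}\rangle\\
&+\langle\nu_{n+1}-\nu_n,d_{n+1}-Ax_{n+1}\rangle.
\end{aligned}\tag{2.5}
$$

The last two terms are absolutely summable, so $E_n$ converges. Hence $\{x_n\}$ is bounded. Its weak cluster points lie in $\Omega$, which gives $\limsup\langle u-q,x_n-q\rangle\le0$. Moreover,

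$$E_n=-\tfrac12\|x_n-q\|^2+\langle u-q,x_n-q\rangle+\langle\mu_n,c_n-x_n\rangle+\langle\nu_n,d_n-Ax_n\rangle.$$

Square summability yields $\|\mu_n\|+\|\nu_n\|=O(\sqrt n)$ and

$$\liminf_{n\to\infty}\sqrt n\,\big(\|c_n-x_n\|+\|d_n-Ax_n\|\big)=0.$$

Thus $\liminf E_n\le0$. Therefore $E_n\to0$ and $x_n\to q$. ∎

## 3 Main results

Our first theorem allows any number of stored vectors and any number of projections per iteration.

**Theorem 1** *Let a stationary method be strongly convergent for $A=I$. Then both of the following hold, with $A=I$.*

(i) *On some consistent problem there is a run whose $Q$-normals, and hence whose states, do not form a relatively compact set.*

(ii) *On some finite-dimensional problem, with $C$ an affine subspace, $Q$ a polyhedron and $C\cap\operatorname{int}Q\neq\emptyset$, there is a run whose $Q$-normals do not tend to zero.*

*In particular, no stationary method both converges strongly and has norm convergent states on every consistent SFP.*

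*Proof* Suppose that (i) or (ii) is false. We shall construct a run that does not converge strongly.

By Remark 2.1 we may assume (2.3). Let $K$ be given by Lemma 2.2, and put $\eta=1/(2K)$. Take $H=X\oplus Y$, where $X$ and $Y$ are copies of $\ell^2$, and let $C=X$. Fix a unit vector $u\in X$ and an orthonormal family $\{h_{t,i}\}_{t,i\ge1}$ in $Y$. Runs start from $vu$ unless stated otherwise. In this proof, the projections and normals of a run are those with index in $I_Q$.

*Step 1. We describe the sets to be used.* We shall choose linearly independent vectors $a_1,a_2,\ldots\in X$ with $\|a_i\|\le2$, and cut $Q$ out of $H$ in rounds. Round $t$ has a finite index set $J_t$ and a number $\varepsilon_t>0$. It imposes the inequalities

$$\langle h_{t,i},x\rangle+\varepsilon_t\big(\langle a_i,x\rangle+\varepsilon_t\big)\ge0\qquad(i\in J_t). \tag{3.1}$$

We always take $\varepsilon_t$ strictly decreasing, with $|J_t|\varepsilon_t\le2^{-t}$. The origin satisfies every inequality strictly. For $x\in X$, (3.1) reads $\langle a_i,x\rangle\ge-\varepsilon_t$.

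Let $Q^\circ$ be the polyhedron obtained after finitely many rounds. Its run stays in the finite-dimensional space $F$ spanned by $u$ and the vectors $a_i,h_{t,i}$ used so far. Its limit belongs to $X$, and therefore to the span of $u$ and these $a_i$.

Let $\widetilde Q$ arise from $Q^\circ$ by finitely or infinitely many further rounds, whose numbers $|J_t|\varepsilon_t$ have sum at most $\tau$. For $w\in F$ and $p=P_{Q^\circ}w\in F$, put

$$\tilde p=p+2\|p\|\sum\varepsilon_th_{t,i},$$

where the sum is over the new inequalities. Then $\tilde p\in\widetilde Q$ and $\tilde p-p\perp F$. Since $\widetilde Q\subset Q^\circ$,

$$\|P_{\widetilde Q}w-p\|^2\le\|w-P_{\widetilde Q}w\|^2-\|w-p\|^2\le\|\tilde p-p\|^2\le4\tau^2\|p\|^2.$$

Projections are nonexpansive. By induction on the instructions, any given finite part of the run therefore changes by less than any given tolerance if $\tau$ is small enough.

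To *freeze* that part of the run means to require $|J_t|\varepsilon_t\le2^{-t}\tau$ in all later rounds. Each round is subject to only finitely many such requirements, so they can always be met.

*Step 2. We choose the vectors $a_i$.* Stage $j$ of the construction will produce a polyhedron $Q_j$ whose run has a limit $x_j\in\operatorname{span}\{u,a_1,\dots,a_j\}$, with

$$\tfrac12\le\|x_j\|^2\le\tfrac32. \tag{3.2}$$

We begin with $Q_0=H$ and $x_0=u$.

The stages are grouped into blocks $b=1,2,\ldots$. Suppose that block $b$ has length $N$ and starts after stage $j_0$. Put $y=x_{j_0}$. Choose orthonormal vectors $e,f_{j_0+1},\dots,f_{j_0+N}\in X$, orthogonal to $u,a_1,\dots,a_{j_0}$, and define

$$a_{j_0+s}=e-\frac sN\,y+\eta f_{j_0+s}\qquad(1\le s\le N). \tag{3.3}$$

These vectors have norm at most $2$, and linear independence is preserved.

We now specify $N$. Choose $\Lambda\ge0$ such that $\sum|\lambda_i|\le\Lambda\|\sum\lambda_ia_i\|$ for all combinations of $a_1,\dots,a_{j_0}$. Consider $\xi=\sum_{i\le j_0+N}\lambda_ia_i$. For $i>j_0$ we have $\lambda_i=\langle\xi,f_i\rangle/\eta$, and so

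$$\sum_{i>j_0}|\lambda_i|\le2K\sqrt N\|\xi\|,\qquad \Big\|\sum_{i\le j_0}\lambda_ia_i\Big\|\le5K\sqrt N\|\xi\|.$$

With $\Gamma=K(2+5\Lambda)$, this gives

$$\sum_i|\lambda_i|\le\Gamma\sqrt N\,\|\xi\|. \tag{3.4}$$

Put $R=12K/N$, and take $N\ge8$ so large that

$$11\,\Gamma N^{3/2}R^2\le2^{-b-1}. \tag{3.5}$$

The number $\Gamma$ depends only on $K$ and the vectors of earlier blocks. Hence the length of each block can be fixed at the start of the preceding block. We write $N(j)$ for the length of the block containing stage $j$.

*Step 3. We state the induction hypotheses and find a nearby solution.* Besides (3.2), we maintain the following properties.

(a) Some $\tilde x_j\in\operatorname{span}\{u,a_1,\dots,a_j\}$ satisfies $\|\tilde x_j-x_j\|\le1/N(j+1)$ and $\langle a_i,\tilde x_j\rangle\ge0$ for all $i\le j$.

(b) The run for $Q_j$ satisfies $\limsup_n\max_{i\in I_Q}\|g_n^i\|<1/N(j+1)$.

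(c) If $j\ge1$, then $\|x_j-x_{j-1}\|\le12K/N(j)$.

They hold for $j=0$. Assume them for $j$, write $x=x_j$, and let $N,R,\Gamma,e,y$ belong to the block containing stage $j+1$. Note that $\|y\|\|\tilde x_j\|\le3$.

If stage $j+1$ opens its block, then $\langle a_{j+1},\tilde x_j\rangle\ge-3/N$. Otherwise

$$a_{j+1}=a_j-y/N-\eta f_j+\eta f_{j+1}.$$

Since $f_{j+1}\perp\tilde x_j$ and $f_j\perp x_{j-1}$, properties (a) and (c) give

$$\langle a_{j+1},\tilde x_j\rangle\ge-\frac3N-\eta\Big(R+\frac1N\Big)\ge-\frac{10}N.$$

The number $\langle a_i,e\rangle$ is $1$ in the present block and $0$ in earlier blocks. In both cases, therefore, the point $q=\tilde x_j+(10/N)e\in X$ satisfies

$$\|q-x\|\le11/N,\qquad \langle a_i,q\rangle\ge0\quad(i\le j+1). \tag{3.6}$$

*Step 4. We estimate the motion of the limit.* Put

$$J=\{i\le j+1:\langle a_i,x\rangle\le3R\}.$$

By (3.6), $|\langle a_i,x\rangle|\le3R$ for $i\in J$. All rounds of stage $j+1$ will have index set $J$. Let $E$ be the closed span of the vectors $a_i$ and $h_{t,i}$ with $i\in J$, $t\ge1$.

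Choose $\sigma>0$ such that $K\sigma\le R^2$ and $K\sigma<\varepsilon_tR$ for every round already performed. Suppose that a point $p$ satisfies

$$\|p-x\|\le R,\qquad\|P_{E^\perp}(p-x)\|\le K\sigma. \tag{3.7}$$

For $i\notin J$ we have $h_{t,i}\in E^\perp$. Thus the left side of each existing inequality (3.1) with $i\notin J$, evaluated at $p$, is at least $-K\sigma+\varepsilon_tR>0$. So $p$ satisfies all these inequalities strictly.

The projections in the run for $Q_j$ tend to $x$, so its normals eventually lie in $E$. By (b), there is $T$ with

$$\Delta_T(x)<1/N,\qquad\Delta_T^\perp(x)<\sigma, \tag{3.8}$$

where $\Delta_T^\perp$ is defined like $\Delta_T$ using the components in $E^\perp$. Freeze the first $T+m$ iterations so that (3.8) persists.

Let $Q'$ arise from $Q_j$ by finitely many rounds with index set $J$. Let $Q''\supset Q'$ be defined by those inequalities of $Q'$ that have $i\in J$. The two sets coincide near every point $p$ satisfying (3.7). For such a point, $p=P_{Q'}w$ if and only if $p=P_{Q''}w$.

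Start a run for $Q''$ at time $T$ from the state of the run for $Q'$. By (3.8), the two runs agree for $T\le n<T+m$. We apply Lemma 2.2 twice to the run for $Q''$.

- Since $q\in X\cap Q''$, its projections stay within $K(11/N+1/N)=R$ of $x$.
- The operator $P_X$ commutes with $P_E$, and $Q''$ is invariant under translations by $E^\perp$. Hence the components in $E^\perp$ form a run for the problem $(X\cap E^\perp,E^\perp)$, which has the solution $P_{E^\perp}x$. The projections of that run stay within $K\sigma$ of $P_{E^\perp}x$.

Thus all projections of the run for $Q''$ satisfy (3.7), and the two runs agree for all $n\ge T$. In particular, the limit $x'$ of the run for $Q'$ satisfies (3.7).

As $x'-x\in X$, we can write $P_E(x'-x)=\sum_{i\in J}\lambda_ia_i$. By (3.4), $\sum|\lambda_i|\le\Gamma\sqrt N R$. Therefore

$$
\begin{aligned}
\big|\|x'\|^2-\|x\|^2\big|&\le\|x'-x\|^2+2|\langle x,x'-x\rangle|\\
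&\le R^2+6R\sum_{i\in J}|\lambda_i|+4K\sigma\le11\,\Gamma\sqrt N R^2.
\end{aligned}\tag{3.9}
$$

*Step 5. We make the normals small again.* Put $N'=N(j+2)$. Choose $d\in\operatorname{span}\{a_1,\dots,a_{j+1}\}$ with $\langle a_i,d\rangle=1$ for all $i\le j+1$. Perform rounds with index set $J$ and $\varepsilon_t\|d\|\le1/N'$. Stop after the first of these rounds for which the run satisfies

$$\limsup_n\max_{i\in I_Q}\|g_n^i\|<1/N'. \tag{3.10}$$

If (ii) is false, one round suffices. Indeed, the run is finite-dimensional and the origin is interior to the polyhedron.

Suppose instead that (i) is false. After round $t$, the limit satisfies every inequality of every earlier round strictly. For $i\in J$ this holds because the $\varepsilon_t$ decrease strictly, and for $i\notin J$ it follows from (3.7). Hence all sufficiently late normals have the form

$$g=\sum_{i\in J}c_i(h_{t,i}+\varepsilon_ta_i).$$

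For such a vector, $\|P_Xg\|\le2|J|\varepsilon_t\|P_Yg\|\le\|P_Yg\|$.

If (3.10) fails after round $t$, select a normal $g^{(t)}$ of this form with $\|g^{(t)}\|>1/(2N')$. Before continuing, freeze the run through the iteration in which it occurs, with tolerance $1/t$. The vectors $P_Yg^{(t)}$ are mutually orthogonal and have norm greater than $1/(4N')$.

If the procedure never stopped, the run for the intersection of all these polyhedra would contain normals within $1/t$ of $g^{(t)}$. They would have no convergent subsequence, although (i) is false. So the procedure stops.

Let $Q_{j+1}$ be the resulting polyhedron, $x_{j+1}$ its limit, and $t$ its last round. We have $\langle a_i,x_{j+1}\rangle\ge-\varepsilon_t$ for $i\in J$, and $\langle a_i,x_{j+1}\rangle\ge R$ for the other $i\le j+1$. Thus (a) holds with $\tilde x_{j+1}=x_{j+1}+\varepsilon_td$. Properties (b) and (c) follow from (3.10) and (3.7). By (3.9) and (3.5), the squared norm changes by at most $2^{-b-1}$ in total during block $b$, which preserves (3.2).

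To end the stage, choose an iteration later than $j+1$ in which the projections are within $1/(j+1)$ of $x_{j+1}$. Freeze the run through that iteration with tolerance $1/(j+1)$.

*Step 6. We obtain the contradiction.* Let $Q=\bigcap_jQ_j$. Then $0\in C\cap Q$, so the run for $Q$ converges strongly. For each $j\ge1$ it has a projection, at an iteration later than $j$, within $2/j$ of $x_j$. Hence $\{x_j\}$ converges in norm.

Consider a block that starts from $y=x_{j_0}$ and ends at stage $j$. By (3.3) and (3.2), $\langle a_j,y\rangle=-\|y\|^2\le-1/2$. By (a), $\langle a_j,x_j\rangle\ge-2/N(j+1)\ge-1/4$. Thus $\|x_j-x_{j_0}\|\ge1/8$ for every block, a contradiction. ∎

Part (ii) applies to the usual splitting methods. For $A=I$, call $y$ a *dual solution* if $y\in N_Q(x^*)$ and $-y\in N_C(x^*)$ for some $x^*\in\Omega$.

**Corollary 3.1** *Suppose that, in every run on a consistent finite-dimensional problem with $A=I$, each sequence $\{g_n^i\}$, $i\in I_Q$, converges to a dual solution. Then the stationary method fails to converge strongly on some consistent problem.*

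*Proof* Suppose that $q\in C$ and that $Q$ contains the ball of radius $\rho>0$ about $q$. Every dual solution satisfies $0\le\langle y,q-x^*\rangle\le-\rho\|y\|$, so it is zero. Hence conclusion (ii) of Theorem 1 is false for this method. ∎

Next we consider methods that evaluate $P_Q$ once per iteration. We write $p_n^Q$, $g_n^Q$ and $\beta_Q$ for the corresponding entries of $p_n$, $g_n$ and $\beta$, and $\kappa_j$ for the corresponding diagonal entry of $G_j$. By Lemma 2.1, $\kappa_j\to\beta_Q$ geometrically.

**Lemma 3.1** *Let a stationary method be strongly convergent for $A=I$ and evaluate $P_Q$ once per iteration. If $\|z_n\|=O(n)$ in every finite-dimensional run, then $\beta_Q=0$.*

*Proof* Take the run given by Theorem 1(ii), with limit $x^*$.Let $q\in C$ be the center of a ball of radius $\rho>0$ in $Q$. Then $\langle g_n^Q,p_n^Q-q\rangle\ge\rho\|g_n^Q\|$. Hence, for large $n$,

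$$\theta_n:=\langle g_n^Q,x^*-q\rangle\ge\tfrac\rho2\|g_n^Q\|.$$

Since $C$ is affine, $x^*-q$ is orthogonal to all normals of $C$. Taking inner products with $x^*-q$ in (2.2) shows that $\sum_{j\le n}\kappa_j\theta_{n-j}$ is bounded. As $\theta_n=O(n)$, we obtain

$$\Big(\sum_j\kappa_js^j\Big)\Big(\sum_n\theta_ns^n\Big)=O\Big(\frac1{1-s}\Big)\qquad(s\uparrow1).$$

Also $(1-s)\sum_j\kappa_js^j\to\beta_Q$. If $\beta_Q\ne0$, then $\sum_n\theta_ns^n$ stays bounded. Its coefficients are eventually nonnegative, so $\sum\theta_n<\infty$ and $g_n^Q\to0$. This contradicts the choice of the run. ∎

**Theorem 2** *Let a stationary method be strongly convergent for $A=I$, and suppose that at least one of $P_C,P_Q$ is evaluated only once per iteration. Then some run on a consistent problem has unbounded states.*

*Proof* For $A=I$ the two sets play symmetric roles, so assume that $P_Q$ is evaluated once. Suppose that all runs are bounded. Lemma 3.1 gives $\beta_Q=0$, and hence $\sum|\kappa_j|<\infty$.

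On $\ell^2$ let $S=\operatorname{diag}(1,\frac12,\frac13,\dots)$, and choose $\bar x\notin S(\ell^2)$. In $\ell^2\oplus\ell^2$ take

$$C=\ell^2\oplus\{0\},\qquad Q=\{(x,S(x-\bar x)):x\in\ell^2\}.$$

The only solution is $(\bar x,0)$, and the $Q$-normals have the form $(-Sy_n,y_n)$. Start from $z_0=0$. By (2.2), the first component of $p_n^Q$ is $-S\sum_{j\le n}\kappa_jy_{n-j}$, and it tends to $\bar x$. The sums are bounded, so they have a weakly convergent subsequence. It follows that $\bar x\in S(\ell^2)$, a contradiction. ∎

We now characterize strong convergence. By (2.2), the condition $\beta=0$ says that $\ell z_n$ never changes, so that the state contains a permanent anchor.

**Theorem 3** *Let $A=I$. Consider a stationary method that evaluates each of $P_C,P_Q$ once per iteration. Assume that it converges on all consistent finite-dimensional problems, and that $\sum\|z_{n+1}-z_n\|^2<\infty$ in every run on every consistent problem. Then the following are equivalent.*

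(i) *The method converges strongly on all consistent problems.*

(ii) *$\beta=\ell B=0$.*

(iii) *For each initial state $z_0\in(\mathbb R^3)^m$ there is a point $u(z_0)$ such that, on every consistent problem in $\mathbb R^3$, the limit is $P_\Omega u(z_0)$.*

*In this case every run, in every Hilbert space, has the limit $P_\Omega(\ell z_0)$.*

*Proof* (i) ⇒ (ii). Apply Lemma 3.1, and then apply it with $C$ and $Q$ interchanged.

(ii) ⇒ (i), (iii) and the final assertion. By Lemma 2.1, $G_j\to0$ geometrically. Put $\bar G=\sum_jG_j$ and $u=\ell z_0$, and set $g_n=0$ for $n<0$. Then (2.2) becomes

$$p_n=\mathbf 1u+\bar Gg_n+r_n,\qquad r_n=(WM^n-\mathbf 1\ell)z_0+\sum_{j\ge0}G_j(g_{n-j}-g_n). \tag{3.11}$$

The differences $g_{n+1}-g_n$ are square summable, and $\sum j\|G_j\|<\infty$. Hence $\{r_n\}$ is square summable.

To identify $\bar G$, take $H=\mathbb R$, $C=[1,\infty)$, $Q=\mathbb R$ and $z_0=0$. Here $g_n^Q=0$, $g_n^C\le0$, and $\bar Gg_n\to\mathbf 1x^*$ with $x^*\ge1$. Thus the column of $\bar G$ belonging to $C$ is $-\lambda_C\mathbf 1$ with $\lambda_C>0$. In the same way, the other column is $-\lambda_Q\mathbf 1$ with $\lambda_Q>0$.

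For an arbitrary run, (3.11) now shows that Lemma 2.3 applies with

$$c_n=p_n^C,\quad d_n=p_n^Q,\quad \mu_n=\lambda_Cg_n^C,\quad \nu_n=\lambda_Qg_n^Q.$$

So both projections converge in norm to $P_\Omega u$.

(iii) ⇒ (ii). The problem $C=Q=\mathbb R^3$ shows that $u(z_0)=\ell z_0$. Restarting a run at time $1$ does not change its limit. Therefore

$$P_\Omega(\ell z_0)=P_\Omega(\ell z_1). \tag{3.12}$$

By symmetry, assume that $P_C$ is evaluated first. If $\beta\ne0$, choose $t>\max\{1,-D_{21}\}$ such that $b=-\beta_C-\beta_Q(t+D_{21})\ne0$. Put $L=2t+|b|$, $e_1=(1,0,0)$, and

$$\Sigma=\{(s,L-s,1):t\le s\le L\},\quad C=\operatorname{conv}(\{e_1\}\cup\Sigma),\quad Q=\operatorname{conv}(\{te_1\}\cup\Sigma).$$

Comparing third coordinates, and then sums of the first two coordinates, gives $\Omega=\Sigma$. From $z_0=0$ we obtain $g_0^C=-e_1$ and $g_0^Q=-(t+D_{21})e_1$, so $\ell z_1=be_1$. The projections of $0$ and $be_1$ onto $\Sigma$ have $s=L/2$ and $s=(L+b)/2$, respectively. This contradicts (3.12). ∎

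Finally, we verify that strongly convergent stationary methods exist for general $A$. Algorithm (1.5) is studied in [13] under a qualification condition. The Boyle–Dykstra argument shows that consistency is enough.

**Proposition 3.1** *For every consistent SFP with $\|A\|\le1$ and every initial state $(u,y_0)$, method (1.5) converges strongly to $P_\Omega u$.*

*Proof* For $n\ge1$, put $c_n=x_n$, $\mu_n=u-A^*y_n-x_n$, $\nu_n=y_n$ and

$$d_n=P_Q(y_{n-1}+Ax_{n-1})=Ax_{n-1}-(y_n-y_{n-1}).$$

Inequality (2.5) uses no summability assumption. It gives

$$
\begin{aligned}
E_{n+1}-E_n&\le-\tfrac12\|x_{n+1}-x_n\|^2-\|y_{n+1}-y_n\|^2-\langle y_{n+1}-y_n,A(x_{n+1}-x_n)\rangle\\
&\le-\tfrac12\|y_{n+1}-y_n\|^2.
\end{aligned}
$$

Thus $y_{n+1}-y_n$ is square summable. Since $x_n$ and $\mu_n$ are Lipschitz functions of $y_n$, all hypotheses of Lemma 2.3 hold. ∎

**Remark 3.1** The examples in [3, 8–11] concern specific algorithms. Corollary 3.1 covers the CQ algorithm with constant relaxation and inertial coefficients of either sign, the Douglas–Rachford algorithm, and the Chambolle–Pock algorithm [19]. It applies to every choice of their parameters for which the iterates converge in finite dimensions in the usual primal or primal–dual sense. Theorem 1 also covers periodic parameters, since a period can be regarded as one iteration.

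**Remark 3.2** Three known approaches avoid Theorem 1 in different ways. Method (1.4) has convergent states, but its coefficients depend on $n$. Methods of Haugazeau type [20] compute their coefficients from inner products. Method (1.5) has constant coefficients, but Theorem 2 shows that its states must sometimes be unbounded.

## 4 Conclusions

No stationary method can make both its state and all its projections converge in norm, the latter to one solution or its image, on every consistent SFP and from every initial state. In this sense the vanishing parameter in the algorithms of Tang and Liu cannot be removed by rearranging the computation. Under the assumptions of Theorem 3, the link between strong convergence and best approximation is also forced.

We have not determined whether Theorem 2 remains true when both projections are evaluated several times per iteration. The results also do not cover methods that require a special initialization, or whose auxiliary projections need not approach the solution.
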